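# SHARP WORST-CASE STALLING TIMES FOR RANDOM BLOCK ASSIGNMENT IN DIMENSION $d\ge3$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile assignment trains a generator by alternating regression with a matching step. At scale, the matching is stored and re-solved on uniformly random blocks of $B$ pairs. We determine, up to constants in the exponent, how long this can stall. For bounded, Lipschitz, semiconcave costs in dimension $d\ge3$, small $\varepsilon$, and $\varepsilon^{-1}\lesssim B\lesssim\varepsilon^{-d/2}$, the worst-case number of sweeps needed to come within $\varepsilon$ of the optimal cost is

$$\exp\Theta\Big(\frac1\varepsilon\log\frac{\varepsilon^{-d/2}}{B}\Big).$$

The lower bound already holds for the squared Euclidean cost in $\mathbb R^d$. It comes from a bundle of lattice paths that follows an Osgood curve. This set has the largest possible number of separated points and the longest possible shortest improving cycle, both up to constant factors. We also construct a smooth one-parameter generator on which, with a polynomially small step size, exact assignment drives the Wasserstein loss to zero geometrically. Random block assignment stays $\sqrt\varepsilon$ away from stationarity for the exponential time above, with high probability and from every initial permutation.

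## 1 INTRODUCTION

NeuroSQL (Anonymous, 2026) fits a generator by matching observations to a fixed lattice of latent quantiles. With exact matching, it attains an $O(T^{-1/2})$ stationarity rate for the squared Wasserstein distance. Its large experiments use block assignment instead, and its image implementation repeatedly refines a stored permutation on random blocks. The authors leave open how much is lost by blocking.

Because the blocks are redrawn and improvements are kept, one might expect more sweeps to compensate for smaller blocks. Earlier theory describes the endpoint of this process. Davtyan et al. (2025) prove that it terminates at a matching without short improving cycles. Chambolle & Hertrich (2026) study its population version and give non-optimal cyclically monotone examples of finite order. Neither bounds the time needed to reach a given accuracy. Appendix C discusses other work and credits the ideas used here.

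We find that time, and show that the exact-assignment rate does not carry over to random blocks. Throughout, $d\ge3$ and the costs satisfy Assumption 1 below. The contributions are:

- **Matching exponential bounds.** Put $\rho=\varepsilon^{-d/2}/B$. For $\varepsilon^{-1}\lesssim B\lesssim\varepsilon^{-d/2}$, the worst-case number of sweeps is $\rho^{\Theta(1/\varepsilon)}$ (Theorem 1).
- **An extremal configuration.** We build a matching of order $\varepsilon^{-d/2}$ points, separated at scale $\sqrt\varepsilon$, whose excess cost is of order $\varepsilon$ and whose improving cycles all have length $\Omega(1/\varepsilon)$ (Propositions 2 and 3).
- **A lower bound for training.** For a constructed generator and a small step size, training enters this configuration regardless of the initial permutation (Theorem 2).
- **The full trade-off between block size and sweeps.** We obtain the worst-case error up to constant factors for all large $B$ and all $T\gtrsim\log B$ (Corollary 1).

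## 2 BLOCK ASSIGNMENT

### 2.1 Background

Let $X_1,\dots,X_n\in\mathbb R^p$ be observations, $Q_1,\dots,Q_n$ distinct lattice points, and $G_\theta$ a generator. With $C_{ij}=\ell(X_i,G_\theta(Q_j))$, write

$$\mathcal L(\theta,\pi)=\frac1n\sum_{i}C_{i\pi(i)},\qquad \bar{\mathcal L}(\theta)=\min_{\pi\in S_n}\mathcal L(\theta,\pi),\qquad \Delta(\theta,\pi)=\mathcal L(\theta,\pi)-\bar{\mathcal L}(\theta).$$

We call $\Delta$ the *gap*, and omit $\theta$ when it is fixed. For the squared Euclidean cost, $\bar{\mathcal L}$ is the squared Wasserstein-2 distance between the data and the generated points.

### 2.2 Training algorithm

Fix $2\le B\le n$. A **sweep** draws a fresh uniformly random partition of $\{1,\dots,n\}$ into $\lfloor n/B\rfloor$ blocks of size $B$ and at most one smaller block. In each block $S$, it optimally rematches the observations in $S$ to the lattice points in $\pi(S)$. Ties are broken arbitrarily. This is the random refinement step in Algorithm 2 of Anonymous (2026).

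**Block training** alternates a gradient step with a sweep:

$$\theta^{t+1}=\theta^t-\eta\nabla_\theta\mathcal L(\theta^t,\pi^t),\qquad \pi^{t+1}=\text{one sweep from }\pi^t\text{ at }\theta^{t+1}.\tag{1}$$

**Exact training** uses a globally optimal $\pi^t$ at every round.

## 3 THEORETICAL ANALYSIS

Fix $d\ge3$ and $\kappa\ge4d$. The positive constants $c$ and $\varepsilon_0$ (small) and $K$ (large) depend only on $d$ and $\kappa$. Within proofs, $K$ may grow from line to line.

**Assumption 1 (Regular costs).** *There are points $q_j\in[-1,1]^d$ and $\kappa$-Lipschitz functions $f_i:[-1,1]^d\to[0,\kappa]$ such that $C_{ij}=f_i(q_j)$ and each $f_i-\kappa|\cdot|^2$ is concave.*

For bounded data, squared Euclidean cost and suitable $\kappa$, this covers two situations:

- The lattice lies in $[-1,1]^d$, and the generator and its first two derivatives in the latent variable are bounded. Then $d$ is the latent dimension and $p$ is arbitrary.
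- The outputs are bounded and $p=d$. Then $q_j$ is the rescaled output, and the lattice and generator are arbitrary.

### 3.1 The number of sweeps

Let $\mathcal T(\varepsilon,B)$ be the least $T$ such that $T$ sweeps give $\mathbb E\Delta(\pi^T)\le\varepsilon$ for every $n\ge B$, every fixed cost matrix satisfying Assumption 1, and every $\pi^0$. Throughout, $\rho=\varepsilon^{-d/2}/B$.

**Theorem 1 (Stalling time).** *Let $0<\varepsilon\le\varepsilon_0$. If $K/\varepsilon\le B\le c\,\varepsilon^{-d/2}$, then*

$$\rho^{\,c/\varepsilon}\ \le\ \mathcal T(\varepsilon,B)\ \le\ \rho^{\,K/\varepsilon}.$$

*The lower bound is attained by the squared Euclidean cost on $[0,1]^d$ with $n=O(\varepsilon^{-d/2})$, under every tie-breaking rule. On either side of this range, $\mathcal T=\infty$ for $B\le c/\varepsilon$, and $\mathcal T\le K\log(1/\varepsilon)$ for $B\ge K\varepsilon^{-d/2}$.*

The main point is the exponent. It remains of order $1/\varepsilon$ even when a block contains a fixed small fraction of the whole instance.

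### 3.2 Progress in one sweep

The upper bounds rest on an inequality that holds at every state, so it also applies while the generator moves.

**Proposition 1 (Expected descent).** *Under Assumption 1, let $0<\varepsilon\le1/2$ and $B\ge K/\varepsilon$. One sweep from $\pi$ to $\pi^+$ satisfies*

$$\mathbb E\big[\mathcal L(\pi)-\mathcal L(\pi^+)\big]\ \ge\ \gamma\,\big(\Delta(\pi)-\varepsilon/2\big),\qquad \gamma=(2+\rho)^{-K/\varepsilon}.\tag{2}$$

*If $B\ge K\varepsilon^{-d/2}$, it holds with $\gamma=1/12$.*

### 3.3 A dense set with only long improving cycles

A hard instance needs two properties. It must have many separated points, so that a random block samples it sparsely. Its improving cycles must also be long, so that a sparse sample rarely contains one. The standard example, a rotation by angle $\sqrt\varepsilon$, has improving cycles of length $O(\varepsilon^{-1/2})$. The next construction reaches length $1/\varepsilon$ and loses only a constant factor in the number of points.

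Write $\|\cdot\|_\Lambda$ for the distance to zero in $\mathbb R/\Lambda\mathbb Z$.

**Proposition 2 (Winding set).** *There is $K_0=K_0(d)$ with the following property. For every $R=3^{J(d-1)}$ with $J\ge1$, there are a set $A\subset\mathbb Z^d\cap[0,K_0R]^d$ with $|A|\ge R^d$, a permutation $\sigma$ of $A$, a number $\Lambda\ge R^2$, and a phase $\varphi:A\to\mathbb R/\Lambda\mathbb Z$ such that, for all $x,y\in A$,*

$$1\le|\sigma x-x|\le3,\qquad \varphi(\sigma x)=\varphi(x)+|\sigma x-x|^2,\qquad \|\varphi(x)-\varphi(y)\|_\Lambda\le|x-y|^2.\tag{3}$$

If $\varphi$ were real-valued, it would be a dual certificate that matching $x$ to $\sigma x$ is optimal. That matching is not optimal, since matching $x$ to itself costs nothing. The circle-valued phase still rules out every improvement that is too short to wind around the circle.

Given $\varepsilon$, take the largest such $R$ for which $a=1/(K_0R)$ satisfies $a^2\ge32\varepsilon$. Then $R^2\asymp1/\varepsilon$ and $N:=|A|\asymp\varepsilon^{-d/2}$. For a multiple $n$ of $N$, let $x_1,\dots,x_n$ list each point of $A$ equally often, and set

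$$X_i=ax_i,\qquad V_i=a(\sigma x_i-x_i),\qquad \lambda=\frac1n\sum_i|V_i|^2\in[a^2,9a^2].\tag{4}$$

Call $\pi$ *aligned* if $x_{\pi(i)}=x_i$ for all $i$.

**Proposition 3 (Metastability).** *Let $\varepsilon\le\varepsilon_0$ and $B\le c\,\varepsilon^{-d/2}$, and let $n\le\rho^{c/\varepsilon}$ be a multiple of $N$. The choice $n=N$ is always allowed. Use the squared Euclidean cost and generated points $X_j+sV_j+b$, with $s\in[0,1)$ and $b\in\mathbb R^d$.*

1. *Every aligned permutation has gap at least $(2s-1)\lambda$.*
2. *With probability at least $1-\rho^{-c/\varepsilon}$, each of the first $\lfloor\rho^{c/\varepsilon}\rfloor$ sweeps maps aligned permutations to aligned permutations, simultaneously for all $s$ and $b$.*
3. *Re-solving a block always preserves alignment if the block has at most $c/\varepsilon$ elements, or if its observations have diameter at most $c$.*

By part 3, extra re-solves of the current pairs in small spatial neighborhoods do not help, however they are chosen and however many points they contain.

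### 3.4 Stationarity rate

Exact training satisfies $\min_{t<T}\operatorname{dist}(0,\partial\bar{\mathcal L}(\theta^t))^2\le2\bar{\mathcal L}(\theta^0)/(\eta T)$, where $\partial$ is the Clarke gradient (Anonymous, 2026, Proposition 2). For block training we also track

$$\mathcal E_t=\|\nabla_\theta\mathcal L(\theta^t,\pi^t)\|^2+\Delta(\theta^t,\pi^t).$$

It vanishes exactly when the assignment is optimal and the regression step is stationary.

**Theorem 2 (Training).**

*(a) Suppose Assumption 1 holds at every iterate, each $\nabla_\theta\mathcal L(\cdot,\pi)$ is $\beta$-Lipschitz on a convex set containing the iterates, and $0<\eta\le1/\beta$. With $\varepsilon$, $B$ and $\gamma$ as in Proposition 1, block training satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal E_t\ \le\ \frac\varepsilon2+\frac\kappa T\Big(\frac2\eta+\frac1\gamma\Big).$$

*(b) Let $\varepsilon\le\varepsilon_0$, $2\le B\le c\,\varepsilon^{-d/2}$ and $n=N\asymp\varepsilon^{-d/2}$. For any lattice of $n$ distinct points, there are data in $[-1,1]^d$, a smooth one-parameter generator with outputs bounded by $K$, and a starting value $\theta^0$ with the following properties. For the squared Euclidean cost, $\beta\le n$, and for every $0<\eta\le n^{-4}$:*

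- *Exact training satisfies $\bar{\mathcal L}(\theta^t)\le Ke^{-\eta t}$ for all $t$.*
- *From every initial permutation, with probability at least $1-3/n$, block training satisfies*

$$\bar{\mathcal L}(\theta^t)\ge\varepsilon,\qquad \operatorname{dist}\big(0,\partial\bar{\mathcal L}(\theta^t)\big)\ge\sqrt\varepsilon,\qquad \mathcal E_t\ge\varepsilon\qquad\text{for all }t\le\rho^{c/\varepsilon}.$$

The instance in (b) satisfies Assumption 1 with a constant depending only on $d$. The exponential term $1/\gamma$ in (a) is therefore necessary, up to the constant in its exponent. The stall is not caused by a spurious stationary point of the Wasserstein objective, and a better initial matching does not prevent it.

## 4 SCALABILITY

A sweep takes $O(nB^2)$ solver time, against $O(n^3)$ for a global solve. On the instance of Theorem 1, the global solve is polynomial in $1/\varepsilon$, whereas the sweeps take exponential time. Inverting the bounds shows what a given budget guarantees.

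**Corollary 1 (Error after $T$ sweeps).** *Let $B\ge K$, $T\ge K\log B$ and $w=B^{-2/d}\log T$. Over all $n\ge B$, all fixed costs satisfying Assumption 1, and all initial permutations,*

$$\sup\,\mathbb E\Delta(\pi^T)\ \asymp\ \frac1B+B^{-2/d}\,\frac{\log(2+w)}{1+w}.$$

The worst-case error thus has the same order after $\exp(B^{2/d})$ sweeps as after $K\log B$ sweeps. It reaches its limiting order only after $\exp\Theta(B\log B)$ sweeps.

## 5 CONCLUSION AND LIMITATIONS

For regular costs in dimension $d\ge3$, replacing exact assignment by small random blocks has an exponential worst-case price, and we have determined the order of the exponent.

The instances are constructed and the constants are not optimized. They do not show that the reported NeuroSQL experiments stall. Theorem 1 uses a worst-case initial permutation. Theorem 2(b) removes that restriction but uses a designed generator and a small step size. We do not determine the exponent for fixed point clouds with a random start, or for generated points that fill a convex body evenly. The lower bounds also do not cover the spatial proposal of NeuroSQL, which builds a new matching rather than refining the current pairs.

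## A THE WINDING SET

This appendix proves Proposition 2. Put $m=3^J$ and $h=m^{d-2}$, so that $R=mh$ and $R^2=hm^d$. All constants depend only on $d$.

**Step 1: A closed Peano curve.** A *triadic cube* of side $3^v$ is a product of integer intervals of the form $\{k3^v,\dots,(k+1)3^v-1\}$. There is a nearest-neighbor path from $(0,\dots,0)$ to $(m-1,\dots,m-1)$ that visits each point of $\{0,\dots,m-1\}^d$ once and visits each triadic subcube in consecutive steps.

We recall the induction on $J$. Index the $3^d$ largest proper subcubes by $u\in\{0,1,2\}^d$, in serpentine order from $(0,\dots,0)$ to $(2,\dots,2)$. A step of this order in coordinate $i$ is positive exactly when $e_i(u)=\sum_{j\ne i}u_j$ is even. In subcube $u$, place the previous path, reflected in each coordinate $i$ for which $e_i(u)$ is odd. A step in coordinate $i$ preserves the parity of $e_i$ and flips all the others. Each copy therefore ends next to the start of the following copy.

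Reflect the path in the hyperplanes $z_1=-\frac12$ and $z_2=m-\frac12$. The four resulting copies join at their endpoints into one cycle. Translate it by $m$ in the first coordinate. The cycle has $4m^d$ vertices in $[0,2m)^d$, and each triadic cube of side at most $m$ that it meets is traversed as one arc.

**Step 2: Opening gaps.** For $0\le v\le J$, let $g_v=\lceil3^{vd/2}h^{-1/2}\rceil$. Since $d\ge3$,

$$3^{vd/2}h^{-1/2}=3^v\,3^{(v-J)(d-2)/2}\le3^v\,3^{(v-J)/2}.$$

In particular, $g_v\le3^v\le h$. Define $\psi(0)=0$ and $\psi(k)-\psi(k-1)=g_{v(k)}$ for $1\le k<2m$, where $v(k)\le J$ is the 3-adic valuation of $k$. At most $2m/3^v$ of these integers have valuation $v$, so

$$\psi(2m-1)\le2m+2m\sum_{v\le J}3^{(v-J)/2}\le7m.$$

Extend $\psi$ linearly and apply it to every coordinate of the cycle. The image is a simple closed lattice curve in $[0,7m]^d$. List all its lattice points in order as $z_t$, $t\in\mathbb Z/N_0\mathbb Z$, where $N_0\ge4m^d$. We claim that

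$$\|t-t'\|_{N_0}\le Kh\,|z_t-z_{t'}|^2.\tag{5}$$

Give an original edge between coordinate values $k-1$ and $k$ the level $v(k)$. An edge of level $u$ exits a triadic cube of side $3^u$, and each such cube is exited once. The arc inside a triadic cube of side $3^v$ therefore has stretched length at most $\sum_{u<v}3^{(v-u)d}3^u\le2\cdot3^{vd}$. Likewise, $N_0\le8m^d$.

Take two distinct original vertices, and let $v\le J$ be largest such that they lie in different triadic cubes of side $3^v$. Their images are at Euclidean distance at least $g_v$, and at distance at most $2\cdot3^{(v+1)d}\le2\cdot3^dhg_v^2$ along the curve. This proves (5) for images of original vertices.

Any two lattice points of the curve lie on two stretched edges. In each coordinate, a stretched edge projects to a point of $\psi(\{0,\dots,2m-1\})$ or to an interval between consecutive such points. The distance between the two edges is thus attained at endpoints. Moving to those endpoints changes the distance along the curve by at most $2h$. Since distinct lattice points are at distance at least 1, (5) follows.

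**Step 3: Filling a tube with strands.** For $w\in\mathbb Z^d$, let $[w]$ denote the cell $hw+\{0,\dots,h-1\}^d$. The boxes

$$U_t=[2z_t]\cup[z_t+z_{t+1}]$$

are disjoint. Their union $A_0$ lies in $[0,15R]^d$ and has $2N_0h^d\ge R^d$ points. Each $U_t$ has an entry face adjacent to $U_{t-1}$ and an exit face adjacent to $U_{t+1}$.

We partition $U_t$ into directed paths from its entry face to its exit face. For $x\in U_t$, let $M(x)$ be the number of vertices on its path, and let $r(x)\in\{0,\dots,M(x)-1\}$ be its position on that path.

- If the curve is straight at $z_t$, use parallel lines. Then $M=2h$.
- If it turns, choose local coordinates in which $[2z_t]=\{0,\dots,h-1\}^d$, the entry face is $x_1=0$, and the exit face is $x_2=-h$. Use the paths $(0,j,y)\to(j,j,y)\to(j,-h,y)$, for $0\le j<h$ and $y\in\{0,\dots,h-1\}^{d-2}$. With $j=\max(x_1,x_2)$, we have $r=j+x_1-x_2$ and $M=h+2j+1$.

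Every entry point starts one path, and every exit point ends one. Joining each exit point to its neighbor in $U_{t+1}$ partitions $A_0$ into directed lattice cycles, which we call *strands*.

With $\Lambda_0=3hN_0$, define

$$\varphi_0(x)=3ht+\lfloor3h\,r(x)/M(x)\rfloor\pmod{\Lambda_0},\qquad x\in U_t.$$

Since $h\le M\le3h$, this phase increases by 1, 2 or 3 along every strand edge, including the edges between boxes. We claim that

$$\|\varphi_0(x)-\varphi_0(y)\|_{\Lambda_0}\le K_1|x-y|^2\qquad(x,y\in A_0).\tag{6}$$

Let $x\in[w]\subset U_t$ and $y\in[w']\subset U_{t'}$, and put $D=|w-w'|_\infty$.

Suppose $D\ge2$. Then $|x-y|\ge hD/2$ and $|z_t-z_{t'}|_\infty\le(D+2)/2\le D$. By (5), the phase distance is at most $3h(KhdD^2+1)$, which gives (6).

Suppose $D\le1$. An index $2z_u$ has only even coordinates, and an index $z_u+z_{u+1}$ has exactly one odd coordinate. Comparing parities shows that $w$ and $w'$ are equal, or represent an incident vertex and edge of the curve, or represent two edges with a common vertex. Both cells therefore lie in a set

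$$[z_{u-1}+z_u]\cup[2z_u]\cup[z_u+z_{u+1}].$$

This set is a box or an L-shape, so it contains a lattice path from $x$ to $y$ of length $|x-y|_1\le|x-y|^2$. A step of this path between $U_{u-1}$ and $U_u$ follows a strand edge, forwards or backwards. A step within one box changes each of $r$ and $M$ by at most 2. It thus changes $3hr/M$ by at most 12, and $\varphi_0$ by at most 13. This proves (6).

**Step 4: Making the constant equal to one.** Fix a multiple $H$ of 6 with $H\ge9K_1+6$. Dilate the strands by $H$, and put $\Lambda=H\Lambda_0\ge R^2$ and $\varphi(Hx)=H\varphi_0(x)$.

If $\varphi_0$ increases by $k\in\{1,2,3\}$ along an edge, divide its dilate into $H/k$ steps of length $k$, and let $\varphi$ increase by $k^2$ at each step. The total increase is $Hk$, so the definition is consistent. Let $A$ be the set of all resulting vertices and $\sigma$ the successor map. Then $A\subset\mathbb Z^d\cap[0,15HR]^d$ and $|A|\ge R^d$, and the first two conditions in (3) hold.

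For the third condition, there are three cases.

- Two points $j$ steps apart on one edge have phase distance at most $jk^2\le(jk)^2$.
- Edges with a common vertex meet at a right or straight angle. Points $j$ and $j'$ steps from that vertex have phase distance at most $jk^2+j'k'^2\le(jk)^2+(j'k')^2\le|x-y|^2$.
- For points on disjoint edges, $|x-y|=H\delta$ with $\delta\ge1$. Applying (6) to the initial vertices of the two edges bounds the phase distance by $H(K_1(\delta+2)^2+6)\le H^2\delta^2$. ∎

## B PROOFS

A cycle $(i_1,\dots,i_k)$ of distinct indices denotes the reassignment in which observation $i_{l+1}$ takes the lattice point currently held by $i_l$, with $i_{k+1}=i_1$.

### B.1 Proof of Proposition 1

Besides linear programming duality, we use two published results.

- Convex functions on $[-1,1]^d$ that are bounded by $M$ and $M$-Lipschitz admit, for each $u>0$, a $u$-net in the supremum norm of log-cardinality at most $K(d,M)u^{-d/2}$ (Bronshtein, 1976).
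- The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4).

Fix $\pi$, and let $\Gamma(S)\ge0$ be the decrease in total cost from re-solving the index set $S$. It is nondecreasing under inclusion.

**Step 1: Large samples reveal the gap.** We show that a uniformly random subset $S$ of size $b$ satisfies

$$\mathbb E\,\Gamma(S)/b\ \ge\ \tfrac16\big(\Delta-K_2b^{-2/d}\big).\tag{7}$$

Let $\mathcal G$ consist of the $\kappa$-Lipschitz functions $g$ on $[-1,1]^d$ with $g(0)=0$ and $g-\kappa|\cdot|^2$ concave. Define the slack

$$r_g(i)=f_i(q_{\pi(i)})-g(q_{\pi(i)})-\min_q\big(f_i(q)-g(q)\big)\ge0.$$

Then $\|r_g-r_{g'}\|_\infty\le2\|g-g'\|_\infty$. Write $P$ and $P_S$ for averages over all indices and over $S$. Weak duality gives $Pr_g\ge\Delta$ for every $g$.

Let $\alpha_i$, $i\in S$, be optimal row dual variables for the assignment problem on $S\times\pi(S)$. Let $g_S$ be $\min_{i\in S}(f_i-\alpha_i)$, shifted to vanish at 0. The shift does not change the slack. Then $g_S\in\mathcal G$, and strong duality gives $P_Sr_{g_S}\le\Gamma(S)/b$.

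For a fixed index set $F$, Hoeffding's comparison gives

$$\mathbb Ee^{-|S\cap F|}\le\big(1-(1-e^{-1})P(F)\big)^b\le e^{-bP(F)/2}.$$

By Jensen's inequality, every finite family $\mathcal F$ of index sets therefore satisfies

$$\mathbb E\max_{F\in\mathcal F}\big(\tfrac12P(F)-P_S(F)\big)\le b^{-1}\log|\mathcal F|.$$

Apply this to the sets $\{r_{g'}>2u\}$, with $g'$ ranging over a $u/2$-net of $\mathcal G$. Bronshtein's bound applies to the convex functions $\kappa|\cdot|^2-g$. One of these sets contains $\{r_{g_S}>3u\}$ and is contained in $\{r_{g_S}>u\}$. Hence

$$\mathbb EP_S(r_{g_S}>u)\ \ge\ \tfrac12\,\mathbb EP(r_{g_S}>3u)-Ku^{-d/2}/b.$$

Integrate over $u\ge\delta:=b^{-2/d}$. Since $d>2$,

$$\mathbb E\,\Gamma(S)/b\ \ge\ \tfrac16(\Delta-3\delta)-K\delta^{1-d/2}/b.$$

As $\delta^{1-d/2}/b=\delta$, this is (7).

**Step 2: Extracting a short improvement.** For each integer $k\ge1$, every set $S'$ of size $b$ contains a set $U$ with

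$$|U|\le k,\qquad \Gamma(U)\ge\Gamma(S')/b-2\kappa/k.\tag{8}$$

To see this, decompose an optimal reassignment of $S'$ into cycles. Cut each cycle of length $l>k$ into at most $2l/k$ arcs of length at most $k$, and close each arc into a cycle. Closing an arc changes one cost entry and loses at most $\kappa$. There are now at most $b$ cycles, with total gain at least $\Gamma(S')-2\kappa b/k$. If this quantity is positive, the best cycle proves (8). Otherwise (8) is trivial.

**Step 3: Subsampling.** Put $b_0=\lceil(4K_2/\varepsilon)^{d/2}\rceil$ and $k=\lceil48\kappa/\varepsilon\rceil$. We may assume $\Delta>\varepsilon/2$. A sweep has at least $n/(2B)$ full blocks. Its expected decrease of $\mathcal L$ is thus at least $\mathbb E\,\Gamma(S)/(2B)$, where $S$ is a uniform subset of size $B$. If $B\ge b_0$, then (7) gives (2) with $\gamma=1/12$.

Suppose $k\le B<b_0$, and set $b=\min(n,b_0)$. Draw a uniform set $S'$ of size $b$, and then a uniform subset $S\subset S'$ of size $B$. We have $\mathbb E\,\Gamma(S')/b\ge(\Delta-\varepsilon/4)/6$. This follows from (7) when $b=b_0$, and from $\Gamma(S')=n\Delta$ when $b=n$.

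The set $U$ in (8) therefore satisfies $\mathbb E\,\Gamma(U)\ge(\Delta-\varepsilon/2)/6$. Given $S'$, the probability that $U\subset S$ is at least $\binom Bk/\binom bk\ge(B/(eb_0))^k$. Hence (2) holds with coefficient

$$\frac1{12B}\Big(\frac B{eb_0}\Big)^k\ \ge\ (2+\rho)^{-K/\varepsilon}.\qquad∎$$

### B.2 Proof of Proposition 3

Translating all generated points changes the cost of every matching of a block by the same amount, so we take $b=0$. An aligned permutation has average cost $s^2\lambda$. Matching each generated point of site $x$ to an observation of site $\sigma x$ has average cost $(1-s)^2\lambda$. This proves part 1.

For a cyclic sequence $y_1,\dots,y_k$ in $A$, with repetitions allowed, define

$$E=\sum_l|y_{l+1}-\sigma y_l|^2-W,\qquad W=\sum_l|y_l-\sigma y_l|^2\le9k.$$

Call the sequence *improving* if $E<0$. Expanding squares shows that, from an aligned permutation, a cycle with these sites changes the total cost by

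$$a^2\Big((1-s)\sum_l|y_{l+1}-y_l|^2+sE\Big).$$

If $E\ge0$, this is positive unless all the sites coincide, in which case it is zero. So if no cycle in a block has an improving sequence of sites, every optimal solution of that block is aligned, for all $s\in[0,1)$.

**Short or local sequences do not improve.** By (3),

$$\sum_l\big(\varphi(\sigma y_l)-\varphi(y_{l+1})\big)=W\pmod\Lambda.$$

If $k\le R^2/18$, then $W\le\Lambda/2$. Thus $W=\|W\|_\Lambda\le\sum_l|\sigma y_l-y_{l+1}|^2$, and $E\ge0$.

Suppose instead that the sites have diameter at most $R/2-3$. All $y_l$ and $\sigma y_l$ then lie within $R/2$ of $y_1$. Their phases have real lifts within $\Lambda/4$ of a fixed lift of $\varphi(y_1)$. Differences of these lifts have absolute value at most $\Lambda/2$, so the relations (3) hold for them in $\mathbb R$. The same sum again gives $E\ge0$. Since $R^2\asymp1/\varepsilon$ and $a(R/2-3)\asymp1$, part 3 follows.

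**Long improving sequences are rarely sampled.** For any sequence of length $k$,

$$\mathbf 1\{E<0\}\le e^{9k}\prod_{l<k}e^{-|y_{l+1}-\sigma y_l|^2}.$$

Sum successively over $y_k,\dots,y_1$. There are at most $NZ^k$ improving sequences of length $k$, where $Z=e^9\sum_{z\in\mathbb Z^d}e^{-|z|^2}$.

Each sequence corresponds to at most $(n/N)^k$ tuples of distinct indices. Such a tuple lies in one block with probability at most $(B/n)^{k-1}$. When $\rho$ exceeds a large enough constant, $ZB/N\le K/\rho\le\rho^{-1/2}\le1/2$. The probability that some block of a given sweep contains an improving sequence is then at most

$$\sum_{k>R^2/18}nZ\Big(\frac{ZB}N\Big)^{k-1}\le2nZ\,\rho^{-(R^2/18-1)/2}\le n\,\rho^{-3c/\varepsilon},$$

provided $c$ and $\varepsilon_0$ are small enough. A union bound over the sweeps proves part 2. Finally, $B\le N\le K\varepsilon^{-d/2}\le\rho^{c/\varepsilon}$ for small $\varepsilon_0$, so $n=N$ is allowed. ∎

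### B.3 Proof of Theorem 1

Iterating (2) gives $\mathbb E\Delta(\pi^T)\le\varepsilon/2+\kappa(1-\gamma)^T$. Hence $\mathcal T\le\lceil\gamma^{-1}\log(2\kappa/\varepsilon)\rceil$. This is $O(\log(1/\varepsilon))$ when $B\ge K\varepsilon^{-d/2}$. For all $B\ge K/\varepsilon$ it gives

$$\log\mathcal T\le(K/\varepsilon)\log(2+\rho),\tag{9}$$

which is the stated upper bound when $\rho\ge2$.

For the lower bounds, use Proposition 3 with $n=N$, $s=7/8$, $b=0$ and $\pi^0=\mathrm{id}$. All points lie in $[0,1]^d$, so Assumption 1 holds. The gap is at least $3\lambda/4\ge24\varepsilon$ as long as the permutation is aligned. By part 2, $\mathbb E\Delta(\pi^T)>\varepsilon$ for $T\le\rho^{c/\varepsilon}$. By part 3, alignment lasts forever when $B\le c/\varepsilon$. ∎

### B.4 Proof of Theorem 2

**Part (a).** Each gradient step lowers $\mathcal L$ by at least $\frac\eta2\|\nabla_\theta\mathcal L(\theta^t,\pi^t)\|^2$. By (2), the sweep that produces $\pi^t$ lowers it in expectation by at least

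$$\gamma\big(\mathbb E\Delta(\theta^t,\pi^{t-1})-\varepsilon/2\big)\ge\gamma\big(\mathbb E\Delta(\theta^t,\pi^t)-\varepsilon/2\big).$$

Neither kind of step increases $\mathcal L\in[0,\kappa]$, so each kind contributes a total decrease of at most $\kappa$. Summing over $t$ proves (a).

**Part (b), Step 1: The generator.** Use (4) with $n=N$, and translate the data to have mean zero. The $V_j$ also have mean zero, because $\sigma$ is a permutation. Put $\omega=\sqrt{8\lambda}$, which is less than $1/2$ for small $\varepsilon$. Choose a unit vector $e$ such that the numbers $\xi_j=\langle e,X_j\rangle$ are distinct, and let $\Pi=I-ee^\top$.

Fix a smooth nondecreasing function $\mu$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Fix a smooth function $s_0$ with $-1\le s_0'\le0$, such that $s_0(u)=1-u$ for $u\le1/2$ and $s_0(u)=0$ for $u\ge2$. With $s(\theta)=s_0(\theta/\omega)$, define

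$$G_\theta(Q_j)=X_j-\mu(\theta)\,\Pi X_j+s(\theta)V_j+\sqrt{7/8}\;\theta e,\qquad \theta\in(-1,5),\quad\theta^0=4.$$

Extend $G_\theta$ off the lattice by smooth bump functions with disjoint supports. The outputs and their first $\theta$-derivatives are bounded by $K$, and their second $\theta$-derivatives by $K/\omega$. Thus $\beta\le K/\omega\le n$ for small $\varepsilon$.

The last term of $G_\theta$ does not affect assignments and adds $\frac78\theta^2$ to $\mathcal L$. Since $\mu s=0$,

$$\mathcal L(\theta,\mathrm{id})=\tfrac78\theta^2+\lambda s(\theta)^2+\mu(\theta)^2\,\frac1n\sum_j|\Pi X_j|^2.$$

Let $F$ be its derivative. For $\theta\ge\omega/2$ we have $0\ge2\lambda ss'\ge-\omega/8\ge-\theta/4$. Therefore

$$F(\theta)=2(\theta-\omega/8)\ \text{ on }[0,\omega/2],\qquad \tfrac32\theta\le F(\theta)\le K\theta\ \text{ on }[\omega/2,4].\tag{10}$$

**Step 2: Exact training.** We claim that, for $0<\theta\le4$ and every optimal $\pi$,

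$$\theta/2\le\partial_\theta\mathcal L(\theta,\pi)\le K\theta.\tag{11}$$

There are three cases.

*Case $s(\theta)=0$.* Starting from the identity, a cycle with increments $\delta_l=X_{i_{l+1}}-X_{i_l}$ changes the total cost by

$$\sum_l\langle\delta_l,(I-\mu\Pi)\delta_l\rangle\ge\sum_l\langle e,\delta_l\rangle^2.$$

This is positive for every nontrivial cycle. The identity is therefore the unique optimum, globally and in each of its blocks, and (10) applies.

*Case $\theta<\omega/6$.* The point $X_j+sV_j$ is at distance less than $a/2$ from the observation $X_j+V_j$. The observations are $a$-separated, so matching these pairs is the unique optimum. Its loss is $\frac78\theta^2+\lambda\theta^2/\omega^2=\theta^2$.

*Case $\theta\ge\omega/6$ and $s(\theta)>0$.* Here $\mu=0$. Put $D_j=X_{\pi^{-1}(j)}-X_j$ and $\chi=\frac1n\sum_j\langle D_j,V_j\rangle$. Comparison with the identity gives $\frac1n\sum_j|D_j|^2\le2s\chi$. With Cauchy–Schwarz, this yields $0\le\chi\le2\lambda$. Hence

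$$\partial_\theta\mathcal L(\theta,\pi)=F(\theta)-2s'(\theta)\chi\in[F(\theta),F(\theta)+\omega/2].$$

By (10), $F(\theta)\ge\theta/2$, and (11) follows.

For small $\varepsilon$ we have $K\eta<1$, so exact training satisfies $0<\theta^{t+1}\le(1-\eta/2)\theta^t$. Also $\bar{\mathcal L}(\theta)\le K\theta^2$, by the second case for $\theta<\omega/6$ and by comparison with the identity otherwise. This gives $\bar{\mathcal L}(\theta^t)\le Ke^{-\eta t}$.

**Step 3: Block training forgets its initial permutation.** While $\theta\ge2$, the derivative of $\mathcal L$ is $7\theta/4$ for every permutation. Thus $\theta^t\ge2$ for $t\le2/(7\eta)$, which covers at least $n^4/4$ sweeps.

During this period, $C_{ij}$ equals $-2\xi_i\xi_j$ up to row and column terms, so a sweep sorts each block. Sorting can be done by exchanging inverted pairs, and each exchange lowers the total number of inversions. If any inversion remains, a sweep puts that pair in one block with probability at least $1/n$. The expected number of such sweeps needed to reach the identity is therefore at most $n^3/2$. By Markov's inequality, the identity is reached during this period with probability at least $1-2/n$.

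**Step 4: Block training stalls.** Intersect this event with the event of Proposition 3(2). The intersection has probability at least $1-3/n$, since $n\le\rho^{c/\varepsilon}$.

By (10), $0<F(\theta)\le K(\theta-\omega/8)$ on $(\omega/8,4]$. Gradient steps taken at the identity thus remain in this interval, where $s<7/8$. Sweeps preserve the identity by Step 2 when $s=0$, and by Proposition 3 when $s>0$. By induction, $\theta^t>\omega/8$ for all $t\le\rho^{c/\varepsilon}$.

It remains to check the three bounds, using $\lambda\ge32\varepsilon$.

- The translation term gives $\bar{\mathcal L}(\theta^t)\ge\frac78(\omega/8)^2=7\lambda/64\ge\varepsilon$.
- The Clarke gradient of a finite minimum of $C^1$ functions lies in the convex hull of the active gradients (Clarke, 1990). By (11), each of its elements is at least $\omega/16=\sqrt{\lambda/32}\ge\sqrt\varepsilon$.
- If $\theta^t\ge\omega/4$, the squared derivative at $(\theta^t,\pi^t)$ is at least $\omega^2/16=\lambda/2$. Otherwise $s>3/4$, and Proposition 3(1) gives a gap of at least $\lambda/2$. In both cases $\mathcal E_t\ge\varepsilon$. ∎

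### B.5 Proof of Corollary 1

For a given $\varepsilon$, put $z=\varepsilon^{-1}B^{-2/d}$, so that $\rho=z^{d/2}$. Put $z_0=(1+w)/\log(2+w)\ge1$. Then $z_0\log(2+z_0)\asymp1+w$. Let $M$ be a large constant.

For the lower bound, choose $\varepsilon$ so that $z=Mz_0$. Proposition 3 applies, and

$$(c/\varepsilon)\log\rho=\tfrac{cd}2B^{2/d}z\log z\ge\log T.$$

As in B.3, the worst-case error is at least $B^{-2/d}/(Mz_0)$. Theorem 1 with $\varepsilon=c/B$ shows that it is also at least $c/B$.

For the upper bound, take $\varepsilon=M(B^{-1}+B^{-2/d}/z_0)$, so that $B\ge M/\varepsilon$ and $z\le z_0/M$. If $B\ge K\varepsilon^{-d/2}$, then $K\log B$ sweeps suffice. Otherwise $z>K^{-2/d}$, which forces $w\ge1$ when $M$ is large. Then (9) gives

$$\log\mathcal T\le KB^{2/d}z\log(2+z)\le KB^{2/d}(1+w)/M\le\log T.\qquad∎$$

## C EXTENDED RELATED WORK

**Stored assignments.** Davtyan et al. (2025) re-solve a stored matching on random minibatches for flow matching and prove finite termination. The preprint arXiv:2612.10032 uses reshuffled blocks during generator training and notes that the block decrease is at most the full assignment gap. Proposition 1 is a converse inequality. Theorem 1 shows that its exponential coefficient is optimal up to the constant in the exponent. Xie et al. (2024) prove linear convergence of random block coordinate descent on the transport linear program, with subproblem sizes and rates that depend on $n$.

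**Minibatches without memory.** Boïté et al. (2026) and Jeon (2026) analyze the average of independently solved batch plans. Chizat et al. (2020) and Hundrieser et al. (2024) bound the error of empirical transport costs through duality and the entropy of convex or semiconcave potentials, which gives $B^{-2/d}$ for $d>4$. Step 1 of B.1 follows their approach. Its multiplicative form is in the spirit of optimistic rates for nonnegative losses (Srebro et al., 2010). Cutting long cycles, as in Step 2, is standard in approximate matching (Pettie & Sanders, 2004).

**Cyclic monotonicity and irregular curves.** Chambolle & Hertrich (2026) recall the rotation example and prove finite-order cyclic monotonicity of a ring example by a modular counting argument. The winding argument in B.2 is of the same kind, and the count of long sequences is a Peierls (1936) argument. Appendix A starts from the curve of Peano (1890) and opens summable gaps as in Osgood (1903). A phase that advances along a curve while changing at most quadratically in space is related to the example of Whitney (1935) and to the snowflake embeddings of Assouad (1983). What Proposition 2 adds is a family of synchronized strands that has positive density in the lattice and period of order $R^2$ at the same time. That combination makes the two bounds of Theorem 1 meet.
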